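# Minimax MSE Estimation With Noise Covariance Uncertainties: The Value of Knowing the Noise Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a deterministic $m$-vector of norm at most $U$ in a full-rank linear model. The noise has zero mean, and its covariance lies in a convex set of positive definite matrices on which the weighted least-squares (WLS) variance attains a maximum $\gamma$. The linear minimax estimator is compared with an oracle that is told the entire noise distribution and may use any nonlinear estimator. We prove that the two have the same worst-case mean-squared error (MSE) if and only if $t=\gamma/U^2$ is an integer. For fixed noninteger $t$, and a least-favorable WLS error covariance of bounded condition number, the relative gain of the oracle is of order $1/m$ when $t<1$, and is $e^{-\Theta(m)}$ when $t>1$.**

***Index Terms*—Covariance uncertainty, least-favorable noise, minimax estimation, nonlinear estimation.**

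## I. INTRODUCTION

Robust estimators for the model $\mathbf y=\mathbf{Hx}+\mathbf w$ are usually linear and use only second-order information about the noise. Both restrictions simplify the design. It is natural to ask how much of the resulting worst-case mean-squared error (MSE) is due to them.

Eldar [1] derived the linear minimax MSE estimator of a vector with $\|\mathbf x\|\le U$ when the noise covariance ranges over a convex set that is diagonalized, together with $\mathbf{HH}^*$, by a known matrix. The solution shrinks the weighted least-squares (WLS) estimator and is matched to a least-favorable covariance. Thus, for linear estimators, knowing the covariance does not lower the worst-case MSE. Related saddle-point results appear in [2], [3].

Comparisons with nonlinear estimators have mostly relied on Gaussian noise. Linear estimators are then asymptotically minimax over ellipsoids under suitable conditions [4], and are within a factor $1.25$ of minimax in diagonal problems [5]. The work closest to our setting is that of Juditsky and Nemirovski [6]. They allow any convex compact covariance set, as well as much more general parameter sets and losses. They prove optimality up to a logarithmic factor against an oracle that faces Gaussian noise of known covariance.

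In this paper, the oracle knows the noise distribution, which may be any zero-mean law with an admissible covariance. No common diagonalization is assumed. Let $t$ be the largest WLS variance divided by $U^2$. We show that the oracle has no worst-case advantage precisely when $t$ is an integer. For other fixed $t$, in well-conditioned problems of dimension $m$, its relative advantage is of order $1/m$ for $t<1$ and exponentially small in $m$ for $t>1$. Gaussian noise cannot in general give these conclusions, since white Gaussian noise leaves an advantage of order $1/m$ at every $t$.

Our starting point is the matching condition of Akyol, Viswanatha and Rose [7], applied to jamming in [8]. For a random scalar signal, the conditional mean is linear when the characteristic function of the noise is a suitable power of that of the signal, and integer powers always exist. The sufficiency of integer $t$ is a direct use of this idea. Our main work concerns fractional powers of distributions on a sphere. We show that they never exist for nondegenerate distributions, and we bound how well they can be approximated.

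Section II states the theorem, which is proved in Section III. Section IV specializes it to two uncertainty sets, and Section V treats Gaussian noise.

## II. MINIMAX MSE ESTIMATOR AND THE ORACLE

Vectors and matrices are either all real or all complex, $(\cdot)^*$ is the Hermitian conjugate, and $\|\cdot\|$ is the Euclidean or spectral norm. We observe

$$\mathbf y=\mathbf{Hx}+\mathbf w,\qquad \|\mathbf x\|\le U, \tag{1}$$

where $U>0$ and $\mathbf H$ is a known $n\times m$ matrix of rank $m$. The law of $\mathbf w$ belongs to the class $\mathcal P$ of all zero-mean distributions with covariance in $\mathcal Q$, a convex set of positive definite matrices. As in [1], we assume that

$$\gamma=\max_{\mathbf C\in\mathcal Q}\operatorname{Tr}\big((\mathbf H^*\mathbf C^{-1}\mathbf H)^{-1}\big) \tag{2}$$

is attained. For any maximizer $\hat{\mathbf C}$, define

$$\mathbf K=(\mathbf H^*\hat{\mathbf C}^{-1}\mathbf H)^{-1},\quad \mathbf G=\mathbf{KH}^*\hat{\mathbf C}^{-1},\quad t=\frac{\gamma}{U^2},\quad r=\frac{\operatorname{Tr}(\mathbf K^2)}{\|\mathbf K\|^2}, \tag{3}$$

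and

$$\hat{\mathbf x}_{\rm MX}=\frac{\mathbf{Gy}}{1+t},\qquad \rho=\frac{U^2\gamma}{U^2+\gamma}. \tag{4}$$

The risk of an oracle that knows the noise law $P$, and its normalized worst-case gain, are

$$\mathcal R(P)=\inf_{\hat{\mathbf x}}\sup_{\|\mathbf x\|\le U}E_P\|\hat{\mathbf x}(\mathbf y)-\mathbf x\|^2,\qquad \Gamma=\frac{\rho-\sup_{P\in\mathcal P}\mathcal R(P)}{U^2}. \tag{5}$$

The infimum is over all Borel estimators.

*Theorem 1:* Under the assumptions above, the following statements hold, with positive constants $c,C$ that depend only on $t$.

(a) The estimator $\hat{\mathbf x}_{\rm MX}$ minimizes, among linear estimators, the worst-case MSE over $\|\mathbf x\|\le U$ and $P\in\mathcal P$. The minimum is $\rho$.

(b) $\Gamma=0$ if and only if $t$ is an integer. In that case a single $P\in\mathcal P$ satisfies $\mathcal R(P)=\rho$.

(c) If $t>1$ is not an integer, then
$$e^{-Cm}\le\Gamma\le Ce^{-cr}.$$

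(d) If $t<1$, then
$$c/m\le\Gamma\le C/r.$$

Part (a) contains [1, Theorem 1] and follows from a standard saddle-point argument. The contribution lies in (b)–(d).

If $\mathbf K$ has condition number $\kappa$, then $m/\kappa^2\le r\le m$. For bounded $\kappa$, the theorem therefore determines the order of $\log(1/\Gamma)$ in (c) and of $\Gamma$ in (d) as $m$ grows. The bounds do not match when $r\ll m$, and we do not determine the best constants.

The theorem also limits the value of training data. For fixed $P$, independent noise-only samples merely randomize the estimator. Hence no number of them can bring the worst-case MSE below $\rho-U^2\Gamma$.

## III. PROOF OF THE THEOREM

We first prove (a) and reduce the problem to an additive channel. We then construct unfavorable noise laws, and finally bound the gain of the oracle from below. By scaling, $U=1$.

Auxiliary vectors are written in light face. Their products and powers are coordinatewise, and $z\cdot z'=\sum_jz_jz_j'$, without conjugation. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $g,g'$ are independent standard normal vectors. The constants $c,C$, and those in $O(\cdot)$, depend only on $t$ and may change from line to line.

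We use the Borel–Carathéodory inequality in the following form: if $f$ is holomorphic on $|\lambda|\le\varrho$, $f(0)=0$ and $\operatorname{Re}f\le A$, then its $k$th Taylor coefficient has modulus at most $2A\varrho^{-k}$.

### A. Linear Estimator

Differentiating the objective in (2) at $\hat{\mathbf C}$ in the direction $\mathbf C-\hat{\mathbf C}$ gives

$$\operatorname{Tr}(\mathbf{GCG}^*)\le\operatorname{Tr}(\mathbf G\hat{\mathbf C}\mathbf G^*)=t,\qquad \mathbf C\in\mathcal Q. \tag{6}$$

Since $\mathbf{GH}=\mathbf I$, the MSE of $\hat{\mathbf x}_{\rm MX}$ is at most $(t+t^2)/(1+t)^2=\rho$. In particular, $\Gamma\ge0$.

Write $\mathbf K=t\mathbf{VSV}^*$, with $\mathbf V$ unitary and $\mathbf S=\operatorname{diag}(S_1,\dots,S_m)$ of trace one. Let $x^\circ$ have independent symmetric coordinates $\pm\sqrt{S_j}$. Then $\mathbf Vx^\circ$ is a unit vector with covariance $\mathbf K/t$. With this prior and noise covariance $\hat{\mathbf C}$, every linear estimator has average MSE at least the Wiener error $\operatorname{Tr}((t\mathbf K^{-1}+\mathbf K^{-1})^{-1})=\rho$. This proves (a).

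### B. Reduction to an Additive Channel

A *pair* consists of independent real random vectors $x,v$ with $\|x\|\le1$, $Ev=0$ and $E\|v\|^2<\infty$. Put

$$u=x+v,\qquad h=E[tx-v\mid u],\qquad J=t^2E(1-\|x\|^2)+E\|h\|^2, \tag{7}$$

and $\operatorname{mmse}=E\|x-E[x\mid u]\|^2$. Since $tx-v=(1+t)x-u$, orthogonality gives

$$(1+t)^2(\rho-\operatorname{mmse})=J+t-E\|v\|^2. \tag{8}$$

*Lemma 1:* (i) For every pair in $\mathbb R^m$ with $\operatorname{Cov}v\preceq t\mathbf S$, some $P\in\mathcal P$ has $\mathcal R(P)\ge\operatorname{mmse}$.

(ii) Let $p=m$ in the real case and $p=2m$ in the complex case. Then $(1+t)^2\Gamma\ge\inf J$, where the infimum is over pairs in $\mathbb R^p$ with $t\le E\|v\|^2\le2t$.

*Proof:* (i) Since $\mathbf{HKH}^*\preceq\hat{\mathbf C}$, we can add to $\mathbf{HV}v$ an independent zero-mean Gaussian vector $w'$ so that the sum has covariance $\hat{\mathbf C}$. Let $P$ be its law. Under the prior $\mathbf Vx$, the observation $\mathbf{HV}u+w'$ is a randomization of $u$, so the Bayes risk is at least $\operatorname{mmse}$.

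(ii) Fix $P$ and $0<\delta\le t$. By (6), we can add independent white Gaussian noise to $\mathbf{Gy}$ and obtain $u=\mathbf x+v$ with $E\|v\|^2=t+\delta$. As $v$ has a density, the risk of every ball-valued estimator based on $u$ is continuous in $\mathbf x$. Its average risk is therefore continuous and linear on the weakly compact set of priors, and it is convex in the estimator. By Fan's minimax theorem [9], the minimax risk based on $u$ is the largest value of $\operatorname{mmse}$ over priors. Averaging an estimator over the added noise does not increase its risk. Now use (8) and let $\delta\to0$. ∎

If $t$ is an integer, take $x=x^\circ$ and let $v$ be the sum of $t$ independent copies of $x^\circ$. Then $\operatorname{Cov}v=t\mathbf S$, and exchangeability gives $E[x\mid u]=u/(1+t)$. Hence $J=0$, and Lemma 1 provides $P$ with $\mathcal R(P)=\rho$. The converse in (b) will follow from the lower bounds in (c) and (d).

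### C. A Prior on the Sphere

Since $\Gamma\le1$, it suffices to prove the upper bounds when $\epsilon=4/\sqrt r$ is small. Let $\sigma$ be a probability vector with $S_j/2\le\sigma_j\le2S_j$, and put $a=\sigma/\|\sigma\|$. Then $\|a\|=1$ and $0<a_j\le\epsilon$.

Let $X$ be a standard normal vector conditioned on $\sigma\cdot X^2=1$, in the sense of the coarea formula. Our prior is the unit vector $x=\sqrt\sigma X$. This is a Bingham distribution, and we use its connection with Gaussian quadratic forms as in [10]. Define

$$\chi(s)=\prod_j\frac{e^{-isa_j}}{\sqrt{1-2isa_j}},\qquad b_j(s)=\frac{isa_j}{1-2isa_j}. \tag{9}$$

Taylor expansion and concavity of the logarithm give, respectively,

$$\begin{aligned}\log\chi(s)&=-s^2+O(\epsilon|s|^3), && s\in\mathbb C,\ |s|\le1/(8\epsilon),\\ |\chi(s)|&\le(1+4\epsilon^2s^2)^{-1/(4\epsilon^2)}, && s\in\mathbb R.\end{aligned} \tag{10}$$

Thus $|\chi(s)|\le(1+s^2/2)^{-2}$ on $\mathbb R$, and $\int\chi\to\sqrt\pi$ as $\epsilon\to0$. Let $\mu(ds)=\chi(s)\,ds/\int\chi$.

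For real $z$, let $f_z$ be the density of $a\cdot((g+z)^2-1)$. Its characteristic function is $\chi(s)e^{b(s)\cdot z^2}$, and $Ee^{z\cdot X}=e^{z\cdot z/2}f_z(0)/f_0(0)$. Fourier inversion yields

$$Ee^{z\cdot X}=e^{z\cdot z/2}F(z^2),\qquad F(\zeta)=\int e^{b(s)\cdot\zeta}\mu(ds). \tag{11}$$

For real $s$ we have $|b_j|\le\min(1/2,\epsilon|s|)$, so $F$ is entire. Comparing coefficients in (11) gives $Ef(X^2)=\int Ef((1+2b(s))g^2)\,\mu(ds)$ for polynomials $f$. With $D=\|aX\|^2$, and using $\sum_ja_j^4\le\epsilon^2$, we obtain

$$EX_j^2=1+O(\epsilon),\qquad EX_j^4\le C,\qquad E[(D-1)^2(1+X_j^2)]\le C\epsilon^2. \tag{12}$$

To prove the upper bound in (d), take $\sigma_j=S_j$ and $v=\sqrt{t\sigma}\,g$. Let $\mathbf e_j$ be the $j$th unit vector. The field $Y=D\mathbf e_j-a_jX_j\,aX$ is tangent to all level sets of $a\cdot X^2$. On the level set that supports our prior, $\operatorname{div}Y-X\cdot Y=(a_j^2-D)X_j$. For smooth compactly supported $\varphi$, evaluated at $X+\sqrt t\,g$, integration by parts in $X$ and then in $g$ gives

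$$E[(D-a_j^2)X_j\varphi]=E[Y\cdot\nabla\varphi]=t^{-1/2}E[(Y\cdot g)\varphi].$$

Consequently $h_j/\sqrt{\sigma_j}$ is the conditional mean, given $u$, of

$$t(1-D+a_j^2)X_j+\sqrt t\,(D-1)g_j-\sqrt t\,a_jX_j\,(aX)\cdot g .$$

By (12), this variable has $L^2$ norm $O(\epsilon)$. Thus $J\le C\epsilon^2$, and (8) and Lemma 1 give $\Gamma\le C/r$.

### D. Unfavorable Noise for $t>1$

We now choose $\sigma$ so that $\sigma_jEX_j^2=S_j$ for all $j$. This is possible by Brouwer's theorem. Indeed, by (12), the continuous map that sends $\sigma$ to the probability vector proportional to $(S_j/EX_j^2)_j$ preserves the permitted set of $\sigma$. A fixed point has the required property because $\sum_j\sigma_jEX_j^2=1$.

Let $X'$ be an independent copy of $X$. The noise will be

$$v=\sqrt\sigma\,W,\qquad W=t^{1/4}X'+\sqrt\beta\,g,\qquad \beta=t-\sqrt t>0,$$

with the law of $g$ reweighted so that the Laplace transform of $W$ approximates the $t$th power of (11). The first term of $W$ supplies the fourth cumulant of that power, and the weight supplies the higher ones.

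Put $R=\eta/\epsilon$. We choose $\eta>0$ small in terms of $t$, and then $\epsilon$ small in terms of $t$ and $\eta$. Until the last line of this subsection, the constants $c,C$ do not depend on $\eta$. A quantity is *moderate* if its modulus is at most $e^{C\eta R^2}$, and *negligible* if its modulus is at most $e^{-c\sqrt\eta R^2}$. The product of a moderate and a negligible quantity is negligible.

**1) A seminorm.** Define on $\mathbb C^m$

$$N(\zeta)=\sup_{k\ge0}\,(2\epsilon)^{-k}|a^{k+1}\cdot\zeta| .$$

Clearly $N(\zeta)\le\sum_ja_j|\zeta_j|$ and $N(a\zeta)\le2\epsilon N(\zeta)$. Therefore, if $|\ell\cdot\zeta|\le BN(\zeta)$ for all $\zeta$, then

$$|\ell_j|\le Ba_j,\qquad N(\ell)\le B,\qquad N(\ell\zeta)\le2\epsilon BN(\zeta). \tag{13}$$

Let $\xi=d(g^2-1)+d'g$, with deterministic vectors satisfying $|d_j|\le2$ and $\|ad'\|\le C$. The $k$th weight vector in $N$ has norm at most $2^{-k}$ and entries at most $2^{-k}\epsilon$. Bernstein's inequality and a union bound over $k$ give

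$$\Pr\{N(\xi)>q\}\le Ce^{-cq\min(q,R)},\qquad q>0. \tag{14}$$

The same bound holds for $\xi=Z^2$, where $Z=(g+ig')/\sqrt2$, since $Z^2$ is a linear combination of four vectors distributed as $g^2-1$. For any $A,A'>0$ depending only on $t$, integration of (14) gives

$$E\big[e^{A\sqrt\eta RN(\xi)};\,N(\xi)>A'R\big]\le e^{-cR^2}. \tag{15}$$

**2) A local logarithm.** Let $F_0$ be the integral in (11) restricted to $|s|\le2R$. Fix $\zeta$ with $N(\zeta)\le R$, and put $\alpha=a\cdot\zeta$. We have $b(s)\cdot\zeta=is\sum_{k\ge0}(2is)^ka^{k+1}\cdot\zeta$. Together with (10), this gives

$$\phi(s):=\log\chi(s)+b(s)\cdot\zeta=-s^2+is\alpha+O(\eta R^2),\qquad |s|\le4R .$$

Cauchy's estimates yield $\phi'=-2s+i\alpha+O(\eta R)$ and $\phi''=-2+O(\eta)$ on $|s|\le3R$. By Rouché's theorem there is a critical point $s_0=i\alpha/2+O(\eta R)$, with $|s_0|\le0.6R$. On $|s|\le3R$,

$$\phi(s)=\phi(s_0)-(1+O(\eta))(s-s_0)^2 .$$

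Deform $[-2R,2R]$ into the polygonal path through $-2R+s_0$ and $2R+s_0$. On its two end segments, $\operatorname{Re}(\phi(s)-\phi(s_0))\le-R^2$. Integrating along the middle segment then gives $F_0(\zeta)=e^{\phi(s_0)}(1+O(\eta))$, where $\phi(s_0)=-\alpha^2/4+O(\eta R^2)$.

Hence $\Lambda=\log(F_0/F_0(0))$ is holomorphic on $\{N\le R\}$. It is real at real points, because $s\mapsto-s$ conjugates both functions in (9). The Borel–Carathéodory inequality on complex lines through the origin gives

$$\Lambda(\zeta)=-(a\cdot\zeta)^2/4+O(\eta R^2),\qquad N(\zeta)\le R/2. \tag{16}$$

Set $R_0=\beta R/(8\sqrt t)$. The quadratic terms cancel in

$$\Phi(\zeta):=t\Lambda(\zeta/\beta)-\Lambda(\sqrt t\,\zeta/\beta)=O(\eta R^2),\qquad N(\zeta)\le4R_0. \tag{17}$$

Let $T$ be the Taylor polynomial of $e^\Phi$ at the origin, of degree $\lceil\sqrt\eta R^2\rceil$. By Cauchy's estimate and homogeneity, the part of $e^\Phi$ of degree $k$ is bounded everywhere by $e^{C\eta R^2}(N/(4R_0))^k$. Thus $T-e^\Phi$ is negligible on $\{N\le2R_0\}$. Cauchy's estimate on a unit disc in $\zeta_j$ shows that $\partial_j(T-e^\Phi)$ is negligible on $\{N\le R_0\}$. The same estimates give, everywhere,

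$$|T|+|\partial_jT|\le e^{C\eta R^2}+e^{C\sqrt\eta RN}\mathbf 1\{N>R_0\}. \tag{18}$$

By (15), the $L^q$ norms of $T(\lambda Z^2)$ and $(\partial_jT)(\lambda Z^2)$ are moderate whenever $\lambda$ and $q<\infty$ depend only on $t$.

**3) The weight is almost positive.** Define

$$L(g)=E_{g'}T((g+ig')^2).$$

This is a real polynomial, even in each coordinate. Rotation invariance gives $Ef(z+g+ig')=f(z)$ for every polynomial $f$, so $EL=T(0)=1$. We claim that $L(g)>0$ whenever $N(g^2-1)\le R_0/2$.

Fix such a $g$, and note that $\|ag\|^2\le1+\epsilon R_0\le2$. For real $\zeta$ with $N(\zeta)\le R_0$, let $\ell=\nabla\Phi(\zeta)\in\mathbb R^m$. From (17) and Cauchy's estimates,

$$|\ell\cdot\xi|\le C\eta RN(\xi),\qquad |\Phi(\zeta+\xi)-\Phi(\zeta)-\ell\cdot\xi|\le C\eta N(\xi)^2, \tag{19}$$

where the first bound holds for all $\xi$ and the second for $N(\xi)\le R_0$.

Put $d=1/(1+2\ell)$. By (13) and a geometric series, $d_j=1+O(\eta^2)$, and multiplication by $d$ increases $N$ by a factor of at most $1+C\eta^2$. Also $N(\ell)\le C\eta R$. Therefore the continuous map

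$$\zeta\mapsto d^2(g^2-1-2\ell)=d^2g^2-d$$

sends $\{\zeta\in\mathbb R^m:N(\zeta)\le R_0\}$ into a bounded subset of itself. Let $\zeta$ be a Brouwer fixed point, with its associated $\ell$ and $d$.

Up to a constant, $L(g)$ is the integral of $T(z^2)e^{(z-g)\cdot(z-g)/2}$ over $g+i\mathbb R^m$. Move the contour to $z=dg+i\sqrt d\,g'$. There,

$$\tfrac12(z_j-g_j)^2+\ell_jz_j^2=\tfrac12(1-d_j)g_j^2-\tfrac12g_j'^2,$$

and $z^2=\zeta+\xi$ with $\xi=d(1-g'^2)+2id^{3/2}gg'$. Hence $L(g)$ is a positive multiple of $E_{g'}\Psi$, where

$$\Psi=T(\zeta+\xi)\,e^{-\Phi(\zeta)-\ell\cdot\xi}.$$

If $N(\xi)\le R_0$, then (19) bounds $|\Psi-1|$ by $e^{C\eta N(\xi)^2}-1$ plus a negligible term. Otherwise, (18) and (19) bound it by $e^{C\sqrt\eta RN(\xi)}$. Applying (14) and (15) in the variable $g'$ gives $E_{g'}|\Psi-1|\le C\eta<1$. This proves the claim.

By (14), $\Pr\{L<0\}\le e^{-cR^2}$, while $\|L\|_4\le\|T(2Z^2)\|_4$ is moderate. It follows that

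$$\tilde L=\max(L,0)/E\max(L,0)$$

is a probability density relative to the standard normal law, and that $\|\tilde L-L\|_2$ is negligible.

**4) The conditional mean is almost linear.** Consider the signed measure

$$\nu_j(\cdot)=E[L(g)(tX_j-W_j);\,X+W\in\cdot\,].$$

The identity for polynomials in step 3 gives $E[L(g)e^{\sqrt\beta z\cdot g}]=e^{\beta z\cdot z/2}T(\beta z^2)$. With $F_W(\zeta)=F(\sqrt t\,\zeta)T(\beta\zeta)$, we obtain

$$\int e^{z\cdot y}\nu_j(dy)=2z_je^{(1+t)z\cdot z/2}B_j(z^2),\qquad B_j=tF_W\,\partial_jF-F\,\partial_jF_W. \tag{20}$$

The map from monomials $Z^{\mathbf k}$ to Hermite polynomials $\mathrm{He}_{\mathbf k}(g)$ extends to an $L^2$ isometry [11], and $E[\mathrm{He}_{\mathbf k}(g)e^{z\cdot g}]=z^{\mathbf k}e^{z\cdot z/2}$. After rescaling by $\sqrt{1+t}$, this map recovers from (20) the density of $\nu_j$ relative to a normal law. Thus

$$\|\nu_j\|_{\rm TV}\le2\big\|Z_jB_j(Z^2/(1+t))\big\|_2 . \tag{21}$$

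For real $s$, direct Gaussian integration gives

$$Ee^{2\operatorname{Re}(b(s)\cdot Z^2)}=\prod_j(1-4|b_j(s)|^2)^{-1/2}=|\chi(s)|^{-2}.$$

Hence $\|e^{\lambda b(s)\cdot Z^2}\|_{2/\lambda}=|\chi(s)|^{-\lambda}$. For fixed $0<\lambda<1$, (10) gives

$$\int|\chi|^{1-\lambda}\le C,\qquad \int_{|s|>2R}|\chi|^{1-\lambda}\le e^{-cR^2}.$$

By Minkowski's inequality, $F$, $F_0$ and their first partial derivatives, evaluated at $\lambda Z^2$, have $L^{2/\lambda}$ norms at most $C$. For $F-F_0$ and its first partial derivatives, these norms are at most $e^{-cR^2}$.

Each of the three terms of $B_j$ in (21) contains two factors of this kind, with $\lambda_1=1/(1+t)$ and $\lambda_2=\sqrt t/(1+t)$, and one factor $T$ or $\partial_jT$. Since $t>1$, we have $\lambda_1/2+\lambda_2/2<1/2$. Hölder's inequality therefore leaves finite exponents for $Z_j$, the polynomial factor and an indicator. Consequently each of the following changes has a negligible effect on the norm in (21):

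- replacing $F$ by $F_0$;
- restricting to the event $N(\beta Z^2/(1+t))\le R_0$;
- replacing $T$ by $e^\Phi$ on that event.

After these changes, $F$ has become $F_0(0)e^\Lambda$ and, by (17), $F_W$ has become $F_0(0)e^{t\Lambda}$. Then $B_j$ vanishes. Thus $\|\nu_j\|_{\rm TV}$ is negligible, uniformly in $j$.

**5) Conclusion.** Give $g$ the density $\tilde L$, and let $\tilde h_j=E[tX_j-W_j\mid X+W]$ under this law. By steps 3 and 4 and the Cauchy–Schwarz inequality, $\|\tilde h_j\|_1$ is negligible. By (12) and the moderate bound on $\|\tilde L\|_2$, the fourth moments of $W_j$ and $\tilde h_j$ are moderate. Hence $\|\tilde h_j\|_2\le\|\tilde h_j\|_1^{1/3}\|\tilde h_j\|_4^{2/3}$ is negligible. So are

$$J=\sum_j\sigma_jE\tilde h_j^2\qquad\text{and}\qquad tEX_j^2-EW_j^2=E[\tilde h_j(X_j+W_j)].$$

The law of $W$ is invariant under coordinate sign changes. Our choice of $\sigma$ therefore gives $Ev=0$ and $(1-\delta)t\mathbf S\preceq\operatorname{Cov}v\preceq(1+\delta)t\mathbf S$ for some negligible $\delta\ge J$. By (8), $\operatorname{mmse}\ge\rho-C\delta$.

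Finally, replace $v$ by zero on an independent event of probability $\delta$. Its covariance is then at most $t\mathbf S$. Even if this event is revealed, at least a fraction $1-\delta$ of $\operatorname{mmse}$ remains. Lemma 1 gives $\Gamma\le C\delta$. Since $R^2=\eta^2r/16$ and $\eta$ depends only on $t$, this is the upper bound in (c).

### E. Gain of the Oracle for Noninteger $t$

The obstruction to a fractional power is a simple zero of the Laplace transform. The following lemma, proved in the Appendix, locates one.

*Lemma 2:* Let $\bar x$ be a random unit vector in $\mathbb R^p$ with $\|E\bar x\|\le1/2$, and let $M(z)=Ee^{z\cdot\bar x}$. Then $M$ has a zero $\theta_0+i\omega_0$ of norm at most $Cp$ such that

$$|M(\theta_0+is\omega_0)|\ge e^{-Cp}(1-s)^{3/2},\qquad 0\le s<1,$$

where $C$ is an absolute constant.

By Lemma 1, it suffices to show that $J\ge e^{-Cp}$ for every pair. We may assume that $J$ is below a small constant. Put $\bar x=x/\|x\|$, with a fixed unit vector at $x=0$, and $\bar v=v\mathbf 1\{\|v\|\le t+3\}$. Since $tEx=Eh$ and $E\|\bar x-x\|\le J/t^2$, Lemma 2 applies to $\bar x$.

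The identity $u=(1+t)E[x\mid u]-h$ gives $\|v\|\le t+2+\|h\|$, so

$$E[1+\|v\|;\,\|v\|>t+3]\le CJ .$$

Test the definition of $h$ against $e^{z\cdot u}\mathbf 1\{\|u\|\le t+4\}$, and use these bounds to replace $(x,v)$ by $(\bar x,\bar v)$. With $M_v(z)=Ee^{z\cdot\bar v}$, we get

$$\|tM_v\nabla M-M\nabla M_v\|\le C\sqrt J\,e^{C\|z\|},\qquad z\in\mathbb C^p. \tag{22}$$

Let $f(s)$ and $k(s)$ be the values of $M$ and $M_v$ at $\theta_0+is\omega_0$. As $|f|\le e^{Cp}$ on $|s|\le3$, we have

$$|f(s)-f'(1)(s-1)|\le e^{Cp}|s-1|^2,\qquad |s-1|\le1 .$$

Take $\delta=e^{-C'p}$ with $C'$ large. Lemma 2 at $s=1-\delta$ gives

$$|f'(1)|\ge e^{-Cp}\sqrt\delta-e^{Cp}\delta\ge2e^{Cp}\delta .$$

By Rouché's theorem, $f$ has exactly one zero inside the circle $|s-1|=\delta$, and $|f|\ge\delta^2$ on that circle.

Continue $kf^{-t}$ along $[0,1-\delta]$ and then once around the circle. Its initial value is at least $e^{-Cp}$. Its derivative is $(k'f-tkf')f^{-t-1}$, so by (22) its total variation along the path is at most $\sqrt J e^{Cp}$. However, the circuit multiplies it by $e^{-2\pi it}$. Therefore

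$$|\sin\pi t|\,e^{-Cp}\le\sqrt J\,e^{Cp},$$

which proves the lower bound in (c).

### F. Gain of the Oracle for $t<1$

Consider a pair in $\mathbb R^p$ with $t\le E\|v\|^2\le2t$. We must show that $J\ge c/p$, and may again assume that $J$ is small. With $A=\|v\|^2-t$, $\xi=x\cdot v$ and $\delta=1-\|x\|^2$, we have

$$Y:=\|u\|^2-1-t=A+2\xi-\delta,\qquad Y':=(v-tx)\cdot u=A+(1-t)\xi+t\delta. \tag{23}$$

Let $\varphi(u)=u\min(Y,15)$, $\mathcal A=\{\|v\|\le3\}$, and

$$B=E[A^2;\mathcal A]+E[\|v\|^2;\mathcal A^c]+E\xi^2 .$$

On $\mathcal A$ we have $Y\le15$, so

$$(v-tx)\cdot\varphi=A^2+(3-t)A\xi+2(1-t)\xi^2+O(\delta).$$

By independence, $|E[A\xi;\mathcal A]|=|Ex\cdot E[Av;\mathcal A]|\le C\sqrt{JB}$. On $\mathcal A^c$ we have $Y\ge2$ and $Y'\ge\|v\|^2/2$, so $(v-tx)\cdot\varphi\ge\|v\|^2\ge\xi^2$. Also $E\|\varphi\|^2\le C(B+J)$. Combining these estimates,

$$\tfrac{1-t}{2}B-C\sqrt{JB}-CJ\le-E[h\cdot\varphi]\le C\sqrt{J(B+J)} .$$

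Hence $E\xi^2\le B\le CJ$.

Let $\mathbf A_1=tE[xx^T]$ and $\mathbf A_2=E[vv^T]$. Their difference is $E[hu^T]$, whose trace norm is at most $\sqrt{3J}$. The Powers–Størmer inequality [12] bounds $\operatorname{Tr}((\mathbf A_1^{1/2}-\mathbf A_2^{1/2})^2)$ by this trace norm. Since $\operatorname{Tr}(\mathbf A_1+\mathbf A_2)\ge2t-J/t$, for small $J$ we obtain

$$t/2\le\operatorname{Tr}(\mathbf A_1^{1/2}\mathbf A_2^{1/2})\le\sqrt{p\operatorname{Tr}(\mathbf A_1\mathbf A_2)}=\sqrt{pt\,E\xi^2}.$$

Thus $J\ge c/p$, and Lemma 1 completes the proof of Theorem 1. ∎

## IV. EXAMPLES OF UNCERTAINTY SETS

### A. Structured Uncertainty

In the model and notation of [1], $\mathbf H=\mathbf Q\tilde\Sigma\mathbf V^*$ and $\mathbf C=\mathbf Q\tilde\Delta\mathbf Q^*$. The matrix $\mathbf K$ has eigenvalues $\hat\delta_j/\sigma_j^2$, and (4) is the estimator derived there. By Theorem 1, it matches the worst-case MSE of the oracle exactly when $\sum_j\hat\delta_j/\sigma_j^2$ is an integer multiple of $U^2$.

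### B. Bounded Eigenvalues With Unknown Eigenvectors

Let $\mathcal Q=\{\mathbf C:\lambda_-\mathbf I\preceq\mathbf C\preceq\lambda_+\mathbf I\}$ with $0<\lambda_-\le\lambda_+$. Then we may take $\hat{\mathbf C}=\lambda_+\mathbf I$, and (4) shrinks the ordinary least-squares estimator. If $\mathbf H$ has condition number $\kappa_H$, then $r\ge m/\kappa_H^4$. For $t>1$, the oracle therefore gains at most $CU^2e^{-cm/\kappa_H^4}$.

## V. EXAMPLE: GAUSSIAN NOISE

Consider the real model with $U=1$, $\mathbf H=\mathbf I$ and $\mathcal Q=\{(t/m)\mathbf I\}$, so that $r=m$. Let $P_G$ be the Gaussian law in $\mathcal P$. We show that, for every $t>0$,

$$c/m\le\rho-\mathcal R(P_G)\le C/m. \tag{24}$$

The upper bound was obtained in Section III-C. For the lower bound, take any prior, let $v$ have law $P_G$, and use (23). The cross moments of $A,\xi,\delta$ vanish, while $EA^2=2t^2/m$ and $E\xi^2=t(1-E\delta)/m$. Hence

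$$E[YY']=2t/m+O(J),\qquad E[\|u\|^2Y^2]\le C(1/m+J).$$

Since $E[YY']=-E[Y\,u\cdot h]$, the Cauchy–Schwarz inequality gives $J\ge c/m$. Equation (8) and the minimax argument of Lemma 1 now prove (24).

For $t<1$, Gaussian noise therefore limits the gain of the oracle in this model to the smallest possible order. For $t\ge1$ it still leaves a gain of order $1/m$, whereas the noise laws of Section III leave a gain that is zero or exponentially small.
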